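# Sharp parameter thresholds for the finite length of split equality mixed equilibrium iterations with semialgebraic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration of Ma, Wang, Chang and Duan for a split equality mixed equilibrium problem with nonexpansive fixed point constraints. Suppose that the spaces are finite-dimensional, the data are semialgebraic, a solution exists, and the parameter vectors $p_n$ stay in a compact part of their admissible range. We determine the exponents $a$ for which $|p_{n+1}-p_n|=O(n^{-a})$ forces the iterates to have finite length. The answer is $a\ge 3/2$ in general, $a\ge5/4$ when the second differences of $p_n$ are $O(n^{-2})$, and $a\ge1$ when there are no fixed point constraints. In these ranges the steps are $O(n^{-1-\delta})$ for some $\delta>0$, and outside them we construct orbits of infinite length. In particular, neither bounded variation nor monotonicity of the parameters suffices. For convex minimization with proximal constraint mappings the critical exponent is $1$, and we also obtain a rate in arbitrary Hilbert spaces.

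**MSC:** 47H09; 47J25; 14P10

**Keywords:** split equality mixed equilibrium problem; variable parameters; finite length; semialgebraic monotone operator

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ nonempty closed convex sets, and $A:H_1\to H_3$, $B:H_2\to H_3$ bounded linear operators. A mapping $T$ is nonexpansive if it is $1$-Lipschitz, and firmly nonexpansive if $2T-I$ is nonexpansive. A sequence $\{z_n\}$ has *finite length* if $\sum_n\|z_{n+1}-z_n\|<\infty$.

Extending the split feasibility problem of Censor and Elfving [1], Moudafi [2] posed the split equality problem

$$\text{find } x\in C,\ y\in Q \text{ with } Ax=By. \tag{1.1}$$

Moudafi and Al-Shemas [3] gave a simultaneous method for it. Ma, Wang, Chang and Duan [4] replaced the two memberships by mixed equilibrium conditions. For bifunctions $F,G$ and convex functions $\phi,\varphi$, they seek a solution of (1.1) such that

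$$F(x,u)+\phi(u)-\phi(x)\ge0\quad\forall u\in C,\qquad G(y,v)+\varphi(v)-\varphi(y)\ge0\quad\forall v\in Q. \tag{1.2}$$

Given nonexpansive mappings $T$ on $H_1$ and $S$ on $H_2$, let $\Gamma$ be the set of solutions of (1.1)–(1.2) with $Tx=x$ and $Sy=y$. The algorithm of [4] is

$$\begin{cases}
F(u_n,u)+\phi(u)-\phi(u_n)+\frac1{r_n}\langle u-u_n,u_n-x_n\rangle\ge0,&\forall u\in C;\\
G(v_n,v)+\varphi(v)-\varphi(v_n)+\frac1{r_n}\langle v-v_n,v_n-y_n\rangle\ge0,&\forall v\in Q;\\
x_{n+1}=\alpha_nu_n+(1-\alpha_n)T(u_n-\rho_nA^*(Au_n-Bv_n));\\
y_{n+1}=\alpha_nv_n+(1-\alpha_n)S(v_n+\rho_nB^*(Au_n-Bv_n)).
\end{cases}\tag{1.3}$$

Write $z_n=(x_n,y_n)$ and $p_n=(\alpha_n,\rho_n,r_n)$. The main theorem of [4] assumes $|r_{n+1}-r_n|\to0$ and asserts weak convergence, together with strong convergence for semi-compact $T,S$. The stronger condition $\sum_n|r_{n+1}-r_n|<\infty$ is common in work on equilibrium problems; see [5]. Such conditions serve to make consecutive iterates close. We ask how slowly the parameters must vary for the total motion of the iterates to be finite.

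With constant parameters, general theory gives steps of size $o(n^{-1/2})$. This exponent is sharp in infinite dimension [6]. It is also sharp in the plane if the operator may depend on $n$ [7]. For tame minimization problems, finite length of descent methods follows from the Kurdyka–Łojasiewicz inequality [8, 9], but an equilibrium problem has no objective to which that inequality applies.

The closest earlier work is that of Borwein, Li and Tam [10]. They obtain polynomial convergence of semialgebraic averaged iterations, with variable weights, from a Hölder error bound. See [11] for extensions, and [12] for proximal point rates under a growth condition. These estimates do not give summable steps for general semialgebraic data.

In this paper we answer the question for solvable, finite-dimensional, semialgebraic problems, with parameters in a compact admissible set. The condition $|p_{n+1}-p_n|=O(n^{-a})$ guarantees finite length throughout each of the following classes exactly in the stated range.

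| Class | Range |
|---|---|
| No further restriction | $a\ge3/2$ |
| Second differences of $p_n$ are $O(n^{-2})$ | $a\ge5/4$ |
| $T=I$ and $S=I$ | $a\ge1$ |
| $F=G=0$, and $T,S$ are proximal mappings | $a\ge1$ |

The two larger exponents are caused by the combination, present in (1.3), of an equilibrium problem and a fixed point constraint. The two can exert forces that almost cancel. An oscillating parameter can then feed a slow rotation by resonance, which gives $3/2$. A monotone parameter can create a slow rotation by unbalancing the cancellation, which gives $5/4$. The positive results rest on the fact that, under the stated conditions, the frequency of such a rotation cannot tend to zero along a semialgebraic arc.

## 2 Preliminaries

We assume the following throughout. The starting point $z_1$ is arbitrary.

**(H1)** The bifunctions vanish on the diagonal and satisfy $F(x,u)+F(u,x)\le0$ and $G(y,v)+G(v,y)\le0$. The functions $\phi$ on $C$ and $\varphi$ on $Q$ are proper, convex and lower semicontinuous. The first two lines of (1.3) are solvable for all $x_n,y_n$ and $r_n>0$ (see [4, Lemma 2.1]).

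**(H2)** All $p_n$ lie in a compact box $\mathcal P\subset(0,1)\times\bigl(0,2/(\|A\|^2+\|B\|^2)\bigr)\times(0,\infty)$.

**(H3)** $\Gamma\ne\emptyset$.

We call the problem *semialgebraic* if the spaces are finite-dimensional and $C,Q,F,G,\phi,\varphi,T,S$ are semialgebraic. The letters $c,K$ denote positive constants that may change from line to line.

**Lemma 2.1** (see [13]; for (4), [14])

1. *A semialgebraic family of sets that is nonempty for arbitrarily small $\tau>0$ has a semialgebraic selection on some interval $(0,\tau_0)$.*
2. *A semialgebraic function of $\tau\in(0,\tau_0)$ has a convergent Puiseux expansion at $0$.*
3. *If $f_1,f_2$ are continuous semialgebraic functions on a compact set and $f_1$ vanishes wherever $f_2$ does, then $|f_1|^k\le K|f_2|$ for some $k\ge2$.*
4. *A nonexpansive semialgebraic mapping from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a nonexpansive semialgebraic extension to $\mathbb R^d$.*

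Write $\partial=\tau\,d/d\tau$. By (2), $\partial f=O(\|f\|)$, and $\partial f\to0$ if $f$ is bounded. More generally,

$$f=O(\tau^\mu)\quad\Longrightarrow\quad\partial f=\mu f+o(\tau^\mu). \tag{2.1}$$

We next rewrite (1.3) on $H=H_1\times H_2$. Put $L(x,y)=Ax-By$ and $U(x,y)=(Tx,Sy)$. Then $\|L\|^2\le\|A\|^2+\|B\|^2$. For $x\in C\cap\operatorname{dom}\phi$, define

$$\mathcal M_1x=\{b:\ F(x,u)+\phi(u)-\phi(x)\ge\langle b,u-x\rangle\ \ \forall u\in C\}.$$

Define $\mathcal M_2$ from $G,\varphi$ in the same way. By (H1), $\mathcal M=\mathcal M_1\times\mathcal M_2$ is maximal monotone.

A *state* is a pair $\sigma=(p,z)$ with $p=(\alpha,\rho,r)\in\mathcal P$ and $z\in H$. We associate with it

$$\begin{aligned}
w_1&=(I+r\mathcal M)^{-1}z,& b_1&=(z-w_1)/r,&\lambda_1&=r,\\
w_2&=w_1,& b_2&=L^*Lw_2,&\lambda_2&=(1-\alpha)\rho,\\
w_3&=w_2-\rho b_2,& b_3&=w_3-Uw_3,&\lambda_3&=1-\alpha,
\end{aligned}$$

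and $g=\sum_j\lambda_jb_j$. With $\sigma_n=(p_n,z_n)$, the scheme (1.3) reads $z_{n+1}=z_n-g_n$. Primes and subscripts on a state are inherited by these quantities.

For each $j$, the pair $(w_j,b_j)$ lies in a monotone graph that does not depend on $p$. Thus all terms of

$$\mathcal D(\sigma,\sigma')=\sum_{j=1}^3\bigl(\langle w_j-w_j',b_j-b_j'\rangle+\|b_j-b_j'\|^2\bigr)$$

are nonnegative. We place the origin at a point of $\Gamma$, where all $w_j,b_j$ vanish, and put $e^2=\mathcal D(\sigma,(p,0))$.

**Lemma 2.2** *For two states, let a tilde denote an unprimed quantity minus the primed one. Put $\Delta=|p-p'|$, $\mathcal D=\mathcal D(\sigma,\sigma')$ and $f=\sum_j(\lambda_j-\lambda_j')b_j'$. Then*

$$\|f\|\le K\Delta e',\qquad \|w_j-z\|\le Ke,\qquad\|\tilde w_j-\tilde z\|+\|\tilde g\|\le K(\sqrt{\mathcal D}+\Delta e'), \tag{2.2}$$

$$c\mathcal D\le\|\tilde z\|^2-\|\tilde z-\tilde g\|^2-2\langle f,\tilde z\rangle+K\Delta^2e'^2, \tag{2.3}$$

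$$ce^2\le\|z\|^2-\|z-g\|^2\le2\|z\|\|g\|. \tag{2.4}$$

*Proof* The bounds (2.2) follow from the definitions. Put

$$\hat g=\sum_j\lambda_j\tilde b_j,\qquad \hat w_1=\hat w_2=\tilde z-r\tilde b_1,\qquad \hat w_3=\hat w_2-\rho\tilde b_2,\qquad \hat q_j=\langle\hat w_j,\tilde b_j\rangle.$$

Expansion gives

$$\begin{aligned}\|\tilde z\|^2-\|\tilde z-\hat g\|^2={}&2r\hat q_1+r^2\|\tilde b_1\|^2\\&+(1-\alpha)\bigl[2\rho\hat q_2-\rho^2\|\tilde b_2\|^2+2\hat q_3-\|\tilde b_3\|^2+\alpha\|\rho\tilde b_2+\tilde b_3\|^2\bigr].\end{aligned}$$

Replacing $\hat q_j$ by $q_j=\langle\tilde w_j,\tilde b_j\rangle$ costs $O(\Delta e'\sqrt{\mathcal D})$. After this replacement the right side is at least $c\mathcal D$, by (H2) and the inequalities

$$q_1\ge0,\qquad\|\tilde b_2\|^2\le\|L\|^2q_2,\qquad\|\tilde b_3\|^2\le2q_3.$$

Since $\tilde g=\hat g+f$, Young's inequality yields (2.3). Taking $\sigma'=(p,0)$ gives (2.4). □

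The next lemma uses the argument of [10].

**Lemma 2.3** *For a semialgebraic problem there are $z^*\in\Gamma$ and $\beta>0$ with $\|z_n-z^*\|=O(n^{-\beta})$.*

*Proof* Inequality (2.4) holds with the origin at any point of $\Gamma$. Hence $\{z_n\}$ is Fejér monotone with respect to $\Gamma$, and $t_n=\operatorname{dist}(z_n,\Gamma)^2$ satisfies $t_{n+1}\le t_n-c\|g_n\|^2$.

The map $(p,z)\mapsto g$ is continuous and semialgebraic. By (2.4), it vanishes exactly on $\mathcal P\times\Gamma$. Lemma 2.1(3) gives $t_{n+1}\le t_n-ct_n^k$, so $t_n=O(n^{-1/(k-1)})$. Finally, $\|z_m-z_n\|\le2\sqrt{t_n}$ for $m\ge n$. □

The forces $b_j$ can be much larger than their weighted sum $g$. The following lemma shows that their inner products with positions are nevertheless controlled by $g$.

**Lemma 2.4** *Let the problem be semialgebraic.*

(I) *Let $\sigma_i(\tau)$ be finitely many semialgebraic arcs of states whose parameters have a common limit $p^0$ as $\tau\downarrow0$. Suppose that $z_i=O(\tau^{\nu_1})$ and $g_i=O(\tau^{\nu_2})$, where $\nu_1,\nu_2\ge0$. Then every monomial in the Puiseux expansions of*

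$$\langle z_i(\tau),b_{j,k}(\tau')\rangle\quad\text{and}\quad\langle w_{j,i}(\tau),b_{j,k}(\tau')\rangle$$

*has total degree at least $\nu=\nu_1+\nu_2$.*

(II) *If $\|z\|$, $\|z'\|$ and $|p-p'|$ are sufficiently small, then*

$$|\langle z,b_j'\rangle|\le K(\|z\|+\|z'\|)(\|g\|+\|g'\|).$$

*Proof* By (2.2) and (2.4), both $b_{j,i}$ and $w_{j,i}-z_i$ are $O(\tau^{\nu/2})$. So the two expansions in (I) agree in degrees below $\nu$. Suppose that the least degree occurring in any of them is $\mu<\nu$, and let $P_j^{ik}(\tau,\tau')$ be the homogeneous parts of degree $\mu$.

We have $0\le\langle w_{j,i},b_{j,i}\rangle\le e_i^2=O(\tau^\nu)$. Monotonicity of the $j$th graph therefore gives

$$P_j^{ik}(\tau,\tau')+P_j^{ki}(\tau',\tau)\le0\qquad(\tau,\tau'>0). \tag{2.5}$$

The expansion of $\langle z_i(\tau),g_k(\tau')\rangle$ has no terms of degree below $\nu$. Hence $\sum_j\lambda_j(p^0)P_j^{ik}=0$. As the weights are positive, equality holds in (2.5).

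Every monomial of the first term in (2.5) has degree at least $\nu/2$ in $\tau'$. Every monomial of the second has degree at least $\nu/2$ in $\tau$. Since $\mu<\nu$, they cannot cancel, so all $P_j^{ik}$ vanish. This contradiction proves (I).

If (II) fails, Lemma 2.1(1) gives arcs with $\|z\|,\|z'\|,|p-p'|\le\tau$ that violate the inequality with $K=1/\tau$. This contradicts (I). □

The next lemma excludes slow rotations with little dissipation.

**Lemma 2.5** *Let the problem be semialgebraic. Fix a rational $\delta\in(0,1/4)$, a constant $K_0$ and $p^*\in\mathcal P$. Consider numbers $N,\kappa,h$ and states $\sigma_0,\sigma_1,\sigma_2$ such that, for all $i,k$,*

$$\begin{gathered}N^{-1-\delta}\le\kappa\le1,\qquad1\le h\le N^{1-2\delta},\qquad\|z_i\|\le N^{-4\delta},\qquad\|g_i\|\le\kappa,\\
\|z_i-z_k\|\le\kappa h,\qquad|p_i-p_k|\le K_0h/N,\qquad\mathcal D(\sigma_i,\sigma_k)\le\kappa^2h^2N^{\delta-1}.\end{gathered}$$

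*Assume also that $U=I$ or $|p_0-p^*|\le K_0N^{-1/4}$. Then, uniformly as $N\to\infty$,*

$$\langle z_2-z_0,g_1-g_0\rangle=o(\kappa^2h).$$

*Proof* Suppose not. By Lemma 2.1(1), we may take all quantities to be semialgebraic functions of $\tau=1/N$, with

$$|\langle\xi_2,\gamma_1\rangle|\ge c\kappa^2h,\qquad\text{where }\xi_i=z_i-z_0,\quad\gamma_i=g_i-g_0. \tag{2.6}$$

Put $\eta_{ji}=b_{j,i}-b_{j,0}$, $D=\kappa^2h^2\tau^{1-\delta}$ and $E=\kappa\tau^{4\delta}$. Then $E\le\kappa^2\tau^{3\delta-1}$, and consequently

$$D+\sqrt{DE}+h\tau E=o(\kappa^2h),\qquad h\tau\sqrt E\le\sqrt D. \tag{2.7}$$

By (2.2) and (2.4), the vectors $\eta_{ji}$, $\gamma_i$ and $w_{j,i}-w_{j,0}-\xi_i$ are $O(\sqrt D)$. The same holds for their $\partial$-derivatives.

Fix $j$, and consider on $[-1,1]$ the nonnegative function

$$q(t)=\langle w_{j,i}(\tau)-w_{j,k}(\tau\exp t),\ b_{j,i}(\tau)-b_{j,k}(\tau\exp t)\rangle.$$

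We have $q(0)\le D$. Lemma 2.4(I) gives $|q|+|q''|\le KE$. Taylor's formula at $t=\pm\sqrt{q(0)/(KE)}$ now gives $q'(0)=O(\sqrt{DE})$; this is Glaeser's inequality [15]. Thus

$$\langle\partial w_{j,k},b_{j,i}-b_{j,k}\rangle+\langle w_{j,i}-w_{j,k},\partial b_{j,k}\rangle=O(\sqrt{DE}).$$

Subtract the case $i=0$ from the case $i=2$, and then $k=0$ from $k=1$. Using (2.7), we obtain

$$\langle\partial\xi_1,\eta_{j2}\rangle+\langle\xi_2,\partial\eta_{j1}\rangle=o(\kappa^2h). \tag{2.8}$$

Polarizing the bounds on $\mathcal D$ also gives

$$\langle\xi_1,\eta_{j2}\rangle+\langle\xi_2,\eta_{j1}\rangle=o(\kappa^2h). \tag{2.9}$$

Write $\gamma_i=\sum_j\lambda_{j,0}\eta_{ji}+f_i$, where $f_i=\sum_j(\lambda_{j,i}-\lambda_{j,0})b_{j,i}$. By Lemma 2.4(I), the inner product of $f_i$ or $\partial f_i$ with $\xi_k$ or $\partial\xi_k$ is $O(h\tau E)$. Summing (2.8) and (2.9) with weights $\lambda_{j,0}$ therefore yields

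$$\begin{aligned}\langle\partial\xi_1,\gamma_2\rangle+\langle\xi_2,\partial\gamma_1\rangle&=\sum_j(\partial\lambda_{j,0})\langle\xi_2,\eta_{j1}\rangle+o(\kappa^2h),\\
\langle\xi_1,\gamma_2\rangle+\langle\xi_2,\gamma_1\rangle&=o(\kappa^2h).\end{aligned}\tag{2.10}$$

We claim that the sum in (2.10) is $o(\kappa^2h)$.

If $|p_0-p^*|\le K_0\tau^{1/4}$, then $\partial\lambda_{j,0}=O(\tau^{1/4})$. The number $\langle\xi_2,\eta_{j1}\rangle$ is both $O(E)$ and $O(\kappa h\sqrt D)$. Taking the geometric mean bounds the sum by

$$K\tau^{1/4}\bigl(E\kappa h\sqrt D\bigr)^{1/2}\le K\kappa^2h\tau^{5\delta/4}.$$

If $U=I$, then $\eta_{31}=0$, and $\langle\xi_2,\eta_{21}\rangle=\langle L\xi_2,L(w_{2,1}-w_{2,0})\rangle=O(D)$. Since $\langle\xi_2,\gamma_1\rangle=O(\kappa^2h)$, it follows that $\langle\xi_2,\eta_{11}\rangle=O(\kappa^2h)$. The claim then follows from $\partial\lambda_{j,0}\to0$.

Let $\kappa\asymp\tau^\mu$ and $\kappa h\asymp\tau^{\mu'}$. By (2.1), $\partial\gamma_1=\mu\gamma_1+o(\kappa)$ and $\partial\xi_1=\mu'\xi_1+o(\kappa h)$. Hence (2.10) gives

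$$(\mu-\mu')\langle\xi_2,\gamma_1\rangle=o(\kappa^2h).$$

By (2.6), $\mu=\mu'$, so $h$ is bounded. But then $\gamma_1=O(\sqrt D)=o(\kappa)$, which contradicts (2.6). □

Our last lemma is used to build examples. Let $\mathbb T\subset\mathbb C$ be the unit circle; complex spaces carry their real inner product. For a function of $(s,\xi)$, the notation $O(s^k)$ means $s^k$ times a function that is real analytic near $\{0\}\times\mathbb T$. In this context we write $\partial=s\,\partial/\partial s$ and $[f]=f(s,\xi)-f(s,\xi')$.

**Lemma 2.6** *Let $m,j$ be positive integers and $\gamma>0$. Let*

$$u(s,\xi)=(s,Y),\qquad b(s,\xi)=(\gamma s^{m+1}+\varepsilon,Z)$$

*be semialgebraic maps into the same Euclidean space. Suppose that $\varepsilon=O(s^{m+2})$, $Y=O(s^{k_1})$ and $Z=O(s^{k_2})$, for integers $k_1,k_2\ge2$ with $\min(k_1+k_2,2k_2)>m+2$. Put $\theta=s^{j/2}|\xi-\xi'|$. Assume that, uniformly in $\xi,\xi'\in\mathbb T$ as $s\downarrow0$,*

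(i) $\langle[Y],[Z]\rangle\ge c\theta^2$, $\ [Z]=o(\theta)$ *and* $[\varepsilon]=o(s^{m/2}\theta)$;

(ii) $\langle\partial Y(s,\xi'),[Z]\rangle+\langle[Y],\partial Z(s,\xi')\rangle=o(s^{1+m/2}\theta)$.

*Then some everywhere defined, semialgebraic, firmly nonexpansive mapping sends $u(s,\xi)$ to $b(s,\xi)$ for all $\xi\in\mathbb T$ and all sufficiently small $s\ge0$.*

*Proof* Compare $(s,\xi)$ with $(s',\xi')$, where $s'=(1-t)s$ and $0\le t\le1$. Put $\chi=s^{1+m/2}t$.

The first coordinates contribute at least $\gamma\chi^2-o(\chi^2+\chi\theta)$ to $\langle u-u',b-b'\rangle$. By Taylor's formula in $t$ and (ii), the remaining coordinates contribute

$$\langle[Y],[Z]\rangle+o(\chi\theta)+O(s^{k_1+k_2}t^2).$$

Hence $\langle u-u',b-b'\rangle\ge c(\chi^2+\theta^2)$, whereas $\|b-b'\|=o(\chi+\theta)$. For small $s$, the assignment $u\mapsto 2b-u$ is therefore well defined and nonexpansive. Apply Lemma 2.1(4). □

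## 3 Main results

**Theorem 3.1** *Let the problem be semialgebraic, let* (H1)–(H3) *hold, and let $\{z_n\}$ be generated by* (1.3). *Assume one of the following:*

(a) $|p_{n+1}-p_n|=O(n^{-3/2})$;

(b) $|p_{n+1}-p_n|=O(n^{-5/4})$ *and* $|p_{n+2}-2p_{n+1}+p_n|=O(n^{-2})$;

(c) $|p_{n+1}-p_n|=O(n^{-1})$, $T=I$ *and* $S=I$.

*Then $\|z_{n+1}-z_n\|=O(n^{-1-\delta})$ for some $\delta>0$. In particular, $\{z_n\}$ has finite length and converges to a point of $\Gamma$.*

*Proof* By Lemma 2.3, we may place the origin at the limit and choose a rational $\delta\in(0,1/4)$ with $\|z_n\|\le n^{-4\delta}$ for large $n$.

Suppose that $n^{1+\delta}\|g_n\|$ is unbounded. There are then arbitrarily large indices $n^*$ at which this quantity is at least $1$ and at least all its earlier values. Put

$$N=n^*/3,\qquad\kappa=9\|g_{n^*}\|,\qquad\mathcal I=[N,3N]\cap\mathbb Z,\qquad E=\kappa N^{-4\delta}.$$

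All asymptotic statements below are taken along these indices. For $n\in\mathcal I$ we have

$$\|g_n\|\le\kappa,\qquad N^{-1-\delta}\le\kappa\le1,\qquad e_n^2\le KE,\qquad E\le\kappa^2N^{1-3\delta}. \tag{3.1}$$

Write $\mathcal D(n,m)=\mathcal D(\sigma_n,\sigma_m)$.

*Step 1.* We show that, for some fixed $\epsilon\in(0,1)$ and all integers $h\ge1$,

$$\sum_{n,\,n+h\in\mathcal I}\mathcal D(n,n+h)\le K\kappa^2h^2,\qquad\|g_n\|\ge\frac\kappa{18}\quad\text{for }(3-2\epsilon)N\le n\le3N. \tag{3.2}$$

Let $J$ be an interval of integers with $J\cup(J+h)\subseteq\mathcal I$. Apply (2.3) to $(\sigma_n,\sigma_{n+h})$ and sum over $n\in J$. The first two terms on the right telescope to at most $\kappa^2h^2$. The last terms sum to $O(h^2E/N)=o(\kappa^2h^2)$. It remains to estimate

$$W=\sum_{n\in J}\langle f_{n,n+h},z_n-z_{n+h}\rangle,$$

where $f_{n,n+h}$ is the vector $f$ of Lemma 2.2.

In case (a), (2.2) and (3.1) give

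$$|W|\le KN\cdot hN^{-3/2}\sqrt E\cdot\kappa h=o(\kappa^2h^2).$$

In case (c), $b_3'=0$ and $b_1'=(g'-\lambda_2'b_2')/r'$. Thus $f$ is a combination of $g'$ and $L^*Lw_2'$ with coefficients $O(\Delta)$. Since $\|Lw_2'\|\le e'$ and $\|L\tilde z\|\le K(\sqrt{\mathcal D}+\Delta e')$, we have

$$|\langle f,\tilde z\rangle|\le K\Delta\|g'\|\|\tilde z\|+K\Delta e'\sqrt{\mathcal D}+K\Delta^2e'^2.$$

Young's inequality absorbs the middle term into the left side and the last term of (2.3). The first term sums to at most $K\kappa^2h^2|J|/N$.

In case (b) we need cancellation in $W$. Let

$$\Lambda=1+\max_{h\ge1}\ \frac1{\kappa^2h^2}\sum_{n,\,n+h\in\mathcal I}\mathcal D(n,n+h).$$

Fix $j$. Put $\theta_m=\lambda_{j,m-h}-\lambda_{j,m}$ for $m\in J+h$, and $\theta_m=0$ otherwise. Assumption (b) gives

$$\sup_m|\theta_m|\le KhN^{-5/4},\qquad\sum_m|\theta_{m+1}-\theta_m|\le Kh/N. \tag{3.3}$$

Let $a(m,l)=\langle b_{j,m},z_{m-l}-z_m\rangle$ if $m,m-l\in\mathcal I$, and $a(m,l)=0$ otherwise. The parameters converge, so Lemma 2.4(II) gives $|a(m,l)|\le KE$. The contribution of $j$ to $W$ is $V(h)$, where $V(l)=\sum_m\theta_ma(m,l)$.

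For $m\in\mathcal I$, put $t(m,l)=a(m,2l)-a(m,l)-a(m-l,l)$. Always $|t(m,l)|\le KE$. Except for at most $2l$ values of $m$, we also have

$$|t(m,l)|=|\langle b_{j,m}-b_{j,m-l},z_{m-2l}-z_{m-l}\rangle|\le\kappa l\sqrt{\mathcal D(m-l,m)}.$$

The sum of $|t(m,l)|$ over the nonexceptional indices is at most $KNE$. By the Cauchy–Schwarz inequality it is also at most $K\kappa^2l^2\sqrt{N\Lambda}$. We use the geometric mean of these bounds. Shifting the index in $\sum_m\theta_ma(m-l,l)$ costs at most $KlhE/N$, by (3.3), and so do the exceptional indices. Thus

$$|V(2l)-2V(l)|\le Klh\bigl(E/N+\kappa\sqrt{E/N}\,\Lambda^{1/4}\bigr)\le Klh\kappa^2N^{-\delta}\Lambda^{1/4}.$$

Now $V(l)=0$ for $l>2N$. Dividing by $2l$ and summing over $l=h,2h,4h,\dots$, we obtain

$$|W|\le K\kappa^2h^2\Lambda^{1/4}N^{-\delta}\log N.$$

The summed inequality (2.3) then gives $\Lambda\le K+o(1)\Lambda^{1/4}$. Hence $\Lambda=O(1)$ and $W=o(\kappa^2h^2)$, uniformly in $J$ and $h$.

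This proves the first part of (3.2) in all three cases. Taking $h=1$ and $J=[n,n^*-1]$, and keeping the telescoping terms, gives

$$\|g_{n^*}\|^2\le\|g_n\|^2+K\kappa^2(n^*-n)/N+o(\kappa^2).$$

The second part follows for small $\epsilon$.

*Step 2.* We choose a starting index that is good at all scales. Let $\bar h$ be the largest power of two not exceeding $N^{1-2\delta}$. For powers of two $h'\le h\le\bar h$, let $\mathcal E_n(h',h)$ be the mean of

$$\mathcal D(n,n+i)+\mathcal D(n,n+k)+\mathcal D(n+i,n+k)$$

over $0\le i<h'$ and $1\le k\le h$. By (3.2), the sum of $\mathcal E_n(h',h)$ over $(3-2\epsilon)N\le n\le(3-\epsilon)N$ is at most $K\kappa^2h^2$. There are $O(\log^2N)$ pairs $(h',h)$. Hence one index $n$ in this range satisfies

$$\mathcal E_n(h',h)\le K\kappa^2h^2N^{-1}\log^2N$$

for all pairs. Fix this $n$, and put

$$m_h=\frac{z_n-z_{n+h}}h=\frac1h\sum_{i=0}^{h-1}g_{n+i}.$$

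By Markov's inequality, $(\sigma_n,\sigma_{n+i},\sigma_{n+k})$ satisfies the hypotheses of Lemma 2.5 for all but a fraction $O(N^{-\delta}\log^2N)$ of the pairs $(i,k)$. In cases (a) and (b) we take $p^*=\lim p_n$. For every pair, the inner product in that lemma has absolute value at most $2\kappa^2h$. Consequently the mean over $1\le k\le h$ of

$$|\langle z_{n+k}-z_n,m_{h'}-m_1\rangle|$$

is $o(\kappa^2h)$. This expression is $2\kappa^2$-Lipschitz in $k$, so its maximum is also $o(\kappa^2h)$.

Taking $k=h$ and $k=h/2$ shows that $\langle m_h,m_{h'}-m_1\rangle=o(\kappa^2)$ for all powers of two $h,h'\le\bar h$ with $h'\le2h$. Subtracting the case $h'=h$, we get, uniformly,

$$\langle m_h,m_{h'}\rangle=\|m_h\|^2+o(\kappa^2)\qquad(h'\le2h). \tag{3.4}$$

*Step 3.* We contradict $d=\dim H<\infty$. Applying (3.4) to $(h,2h)$ and $(2h,h)$ gives $\|m_{2h}\|^2=\|m_h\|^2+o(\kappa^2)$. Moreover,

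$$\|m_1\|\ge\kappa/18,\qquad\|m_{\bar h}\|\le2N^{-4\delta}/\bar h=o(\kappa).$$

Fix $1/18>t_1>\dots>t_{d+1}>0$, and let $h_i$ be the first power of two with $\|m_{h_i}\|\le t_i\kappa$. Then $\|m_{h_i}\|/\kappa\to t_i$. By (3.4), the Gram matrix of the $d+1$ vectors $m_{h_i}/\kappa$ tends to $(\min\{t_i^2,t_k^2\})_{i,k}$.

The limit is nonsingular, being the Gram matrix of the indicators of $[0,t_i^2]$ in $L^2(0,1)$. Every Gram matrix of $d+1$ vectors in $H$ is singular. This contradiction completes the proof. □

None of the three exponents can be lowered, even if only $r_n$ varies.

**Theorem 3.2** *In each of the following cases there is a semialgebraic problem satisfying* (H1)–(H3), *with $\alpha_n=\rho_n=1/2$, for which* (1.3) *has an orbit of infinite length.*

(I) *Given $a<3/2$, one can have $|r_{n+1}-r_n|=O(n^{-a})$ and $\sum_n|r_{n+1}-r_n|<\infty$.*

(II) *Given a rational $\vartheta\in(0,1/4)$, one can have $r_n=1+(n+n_0)^{-\vartheta}$ for some $n_0$.*

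(III) *Given $a<1$, one can have $|r_{n+1}-r_n|=O(n^{-a})$, $F=G=0$, $T=I$ and $S=I$.*

*Proof* The constructions for (I) and (II) have a common outline. We choose an integer $m$ and functions $\omega(s)$, $r^+(s,\xi)$,

$$u=(s,Y),\qquad b=\bigl(s^{m+1}/(2m),Z\bigr).$$

Define

$$s^+=s(1+s^m)^{-1/m},\qquad\xi^+=\bigl(\sqrt{1-\omega^2}+i\omega\bigr)\xi.$$

Let $u^+,b^+$ be the values of $u,b$ at $(s^+,\xi^+)$, and put

$$\hat b=u-u^+-r^+b^+=\bigl(s^{m+1}/(2m)+\varepsilon,\hat Z\bigr). \tag{3.5}$$

In both constructions $r^+=1+O(s)$, so $\varepsilon=O(s^{m+2})$.

We shall check that Lemma 2.6 applies to $(u,b)$ and to $(u,\hat b)$. It gives firmly nonexpansive semialgebraic mappings $M,\hat M$ with $Mu=b$, $\hat Mu=\hat b$ and $M0=\hat M0=0$. Let $H_1=H_2=H_3=C=Q$ be the ambient space, and take

$$A=B=I,\qquad F(x,x')=G(x,x')=\langle Mx,x'-x\rangle,\qquad\phi=\varphi=0,\qquad T=S=I-2\hat M.$$

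Then $0\in\Gamma$.

Iterate $(s,\xi)\mapsto(s^+,\xi^+)$ with $s_n=(n+n_0)^{-1/m}$ and $n_0$ large. Set $u_n=u(s_n,\xi_n)$ and $r_{n+1}=r^+(s_n,\xi_n)$; the value $r_1>0$ is free. By (3.5), the points $x_n=y_n=u_n+r_nMu_n$ satisfy $x_{n+1}=u_n-\hat Mu_n$. They therefore form an orbit of (1.3). Monotonicity of $M$ gives

$$\|u_{n+1}-u_n\|\le\|x_{n+1}-x_n\|+|r_{n+1}-r_n|\|Mu_n\|.$$

It thus suffices to obtain $\sum\|u_{n+1}-u_n\|=\infty$ and $\sum|r_{n+1}-r_n|<\infty$.

*Proof of* (I). Take an integer $k\ge12$, and let $m=2k$ and $j=4k-3$. Put

$$w=s^{k+2},\qquad\omega=s^{k-3},\qquad\mu=s^{2k-7},\qquad\psi=\xi+i(\mu/\omega)\bar\xi.$$

In $\mathbb R^3$ define

$$P=(s^{k+2},s^{k+3},0),\qquad d=\frac{((k+3)s,-(k+2),0)}{\sqrt{(k+2)^2+(k+3)^2s^2}}.$$

Then $\langle d,\partial P\rangle=0$, while $\pi:=\langle d,P\rangle\asymp s^{k+3}$. Let $R\psi=(\operatorname{Re}\psi)d+(\operatorname{Im}\psi)(0,0,1)$, which defines an isometry from $\mathbb C$ into $\mathbb R^3$. Set

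$$Y=wR\psi,\qquad Z=P+\mu Y,\qquad r^+=1-4\mu w(\operatorname{Re}\psi)/\pi=1+O(s^{2k-8}).$$

Direct expansion gives $\psi-\psi^+=-i\omega\psi-2\mu\bar\psi+O(\omega^2)$. Therefore

$$\hat Z=-P+wR(-i\omega\psi-2\mu\bar\psi-\mu\psi)+4\mu w(\operatorname{Re}\psi)P/\pi+O(w\omega^2).$$

The identity $4(\operatorname{Re}\zeta)^2-2\langle\zeta,\bar\zeta\rangle=2|\zeta|^2$ now gives

$$\langle[Y],[Z]\rangle=\mu w^2|[\psi]|^2,\qquad\langle[Y],[\hat Z]\rangle=(1+o(1))\mu w^2|[\psi]|^2.$$

Both are $(1+o(1))\theta^2$. Next, $[Z]$ and $[\hat Z]$ are $O(s^{2k-1})|\xi-\xi'|$, and $[\varepsilon]=O(s^{4k-7})|\xi-\xi'|$. This verifies (i) of Lemma 2.6.

In (ii), the term $P$ contributes nothing, because $[P]=0$ and $[Y]\perp\partial P$. The other terms are $O(w^2\omega)|\xi-\xi'|=O(s^{3k+1})|\xi-\xi'|$, whereas $s^{1+m/2}\theta=s^{3k-1/2}|\xi-\xi'|$. The lemma applies with $k_1=k_2=k+2$.

Finally,

$$\|u_{n+1}-u_n\|\asymp s_n^{2k-1}\asymp n^{-1+1/(2k)},\qquad|r_{n+1}-r_n|=O(s_n^{3k-11})=O(n^{-3/2+11/(2k)}).$$

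Taking $k$ large proves (I).

*Proof of* (II). Choose an integer $k$ for which $v=4k\vartheta$ is an integer and $v\le k-5$. Let $m=4k$, $j=6k$, $r=1+s^v$ and $r^+=1+(s^+)^v$. In $\mathbb R^2$ put

$$X=(s^k,s^{k+1}),\qquad P=\bigl((k+1)s^{3k+4},-(k+2)s^{3k+3}\bigr).$$

For a real vector function $\Theta(s)$, write $\mathcal L\Theta=\langle\partial X,\Theta\rangle-\langle X,\partial\Theta\rangle$. Then $\mathcal LP=0$ and $\langle X,P\rangle=-s^{4k+4}$.

Let $\omega$ be the Taylor polynomial of degree $4k$ of $\int_0^svt^{v+2k+3}(1+t^2)^{-1}dt$. Then $\omega\asymp s^{v+2k+4}$, and

$$\mathcal L(rP+\omega X)=-(\partial r)\langle X,P\rangle-(\partial\omega)\|X\|^2=O(s^{6k}). \tag{3.6}$$

In $\mathbb C^2$ set $Y=\xi X$ and $Z=\xi\bigl(iP+s^mX/(2m)\bigr)$. Expansion of (3.5) gives

$$\hat Z=\xi\Bigl(-i(rP+\omega X)+\frac{s^m}m\bigl(\partial X-\tfrac12X\bigr)+O(s^{5k+1})\Bigr).$$

A term $i\xi\Theta$ with $\Theta$ real contributes zero to the inner product in (i). Hence both $\langle[Y],[Z]\rangle$ and $\langle[Y],[\hat Z]\rangle$ are at least $c\theta^2$. Also $[Z]$ and $[\hat Z]$ are $O(s^{3k+3})|\xi-\xi'|$, and $[\varepsilon]=0$.

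The contribution of $i\xi\Theta$ to (ii) is $\langle\xi',i(\xi-\xi')\rangle\mathcal L\Theta$. By $\mathcal LP=0$ and (3.6), the whole expression in (ii) is $O(s^{6k})|\xi-\xi'|$, whereas $s^{1+m/2}\theta=s^{5k+1}|\xi-\xi'|$. The lemma applies with $k_1=k$ and $k_2=3k+3$.

Here $r_n=1+(n+n_0)^{-\vartheta}$, and

$$\|u_{n+1}-u_n\|\asymp s_n^{v+3k+4}\ge s_n^{4k-1}\asymp n^{-1+1/(4k)}.$$

This proves (II).

*Proof of* (III). Choose an integer $l\ge2$ with $a':=(8l-8)/(8l-2)\ge a$. The functions $h_\pm(s,t)=\max\{s^4\pm t,0\}^l$ are convex and $C^1$. Take

$$H_1=\mathbb R^3,\qquad C=\{(s,t,q):q\ge h_+(s,t)\},\qquad\phi=\tfrac12h_-^2,\qquad A(s,t,q)=q.$$

Let $H_2=H_3=\mathbb R$, $Q=\{0\}$, $B=I$, $\varphi=0$, and $r_n=\frac14\,2^{\sin(n^{1-a'})}$. Then $0\in\Gamma$ and $v_n=0$. The point $x_{n+1}$ is obtained from $u_n$ by multiplying its last coordinate by $3/4$.

Suppose that $x_n=(s,t,q)$, where $s>0$ is small, $\zeta=t/s^4\in[-\frac12,\frac12]$, and $q=\frac34h_+(s,t)$. The first two coordinates $(s^+,t^+)$ of $u_n$ are the proximal point of $(s,t)$ for

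$$\Phi=\tfrac{r_n}2h_-^2+\tfrac12\max\{h_+-q,0\}^2.$$

Their displacement is at most $\|\nabla\Phi(s,t)\|=O(s^{8l-4})=o(s^4)$. Hence $h_+(s^+,t^+)=(1+o(1))h_+(s,t)>q$, and the relation $q=\frac34h_+$ persists.

Put $\Psi(r,\zeta)=\frac14(1+\zeta)^{2l-1}-r(1-\zeta)^{2l-1}$. The optimality condition gives

$$s-s^+\asymp s^{8l-1},\qquad t-t^+=ls^{8l-4}\bigl(\Psi(r_n,\zeta)+o(1)\bigr),\qquad\zeta-\zeta^+=ls^{8l-8}\bigl(\Psi(r_n,\zeta)+o(1)\bigr).$$

Since $\pm\Psi(r_n,\pm\frac12)\ge c$, the condition $|\zeta|\le\frac12$ also persists. Starting at such a point, we obtain $s_n\asymp n^{-1/(8l-2)}$.

The $k$th period of the sine contains $\asymp n^{a'}\asymp s^{8-8l}$ indices. During it, $s$ changes by a factor $1+o(1)$, and $s\asymp k^{-1/6}$. Each of the inequalities $4r_n\ge\sqrt2$ and $4r_n\le1/\sqrt2$ holds for a fixed positive fraction of these indices. There is $c_0>0$ such that $|\Psi|\ge c_0$ when the first holds and $\zeta\le c_0$, and also when the second holds and $\zeta\ge-c_0$.

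So if $\zeta\le c_0$ throughout the period, or $\zeta\ge-c_0$ throughout it, the coordinate $t$ travels at least $cs^4$. Otherwise $\zeta$ crosses $[-c_0,c_0]$, with the same conclusion. The length is therefore at least a tail of $c\sum_kk^{-2/3}$, which is infinite. □

Combining the two theorems gives the first three rows of the table in Section 1.

**Corollary 3.3** *Consider all semialgebraic problems and parameter sequences satisfying* (H1)–(H3). *The condition $|p_{n+1}-p_n|=O(n^{-a})$ guarantees finite length if and only if $a\ge3/2$. Among sequences whose second differences are $O(n^{-2})$, it does so if and only if $a\ge5/4$. Among problems with $T=I$ and $S=I$, it does so if and only if $a\ge1$.*

## 4 Applications

### 4.1 Application to the split equality mixed variational inequality problem

Let $B_1,B_2$ be inverse strongly monotone mappings, and take $F(x,u)=\langle B_1x,u-x\rangle$ and $G(y,v)=\langle B_2y,v-y\rangle$. Then (1.1)–(1.2) is the problem treated in [4, Section 4.1]. For power schedules we obtain the following result.

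**Theorem 4.1** *Suppose that this problem is semialgebraic and that* (H1)–(H3) *hold. Let $p_n=p^*+(n+n_0)^{-\vartheta}\bar p$, where $\bar p\in\mathbb R^3$ and $n_0\ge0$.*

(I) *If $\vartheta\ge1/4$, every orbit satisfies $\|z_{n+1}-z_n\|=O(n^{-1-\delta})$ for some $\delta>0$.*

(II) *If $T=I$ and $S=I$, the same holds for every $\vartheta>0$.*

(III) *For every rational $\vartheta\in(0,1/4)$, some problem and schedule of this form have an orbit of infinite length.*

*Proof* The first and second differences of $p_n$ are $O(n^{-1-\vartheta})$ and $O(n^{-2-\vartheta})$. Thus (I) and (II) follow from Theorem 3.1(b) and (c). The mapping $M$ in Theorem 3.2(II) is firmly nonexpansive, hence inverse strongly monotone, which gives (III). □

### 4.2 Application to the split equality convex minimization problem

Now let $F=G=0$, and let $T,S$ be proximal mappings of proper lower semicontinuous convex functions. Identities and metric projections are included. The three-point inequality for subgradients, which expresses their angle-boundedness (compare [16]), replaces Lemma 2.5.

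**Theorem 4.2** *In this setting, let the Hilbert spaces be arbitrary, let* (H1)–(H3) *hold, and suppose that $|p_{n+1}-p_n|=O(n^{-a})$ with $0<a\le1$.*

(I) *We have $\sum_{n\ge N}\|z_{n+1}-z_n\|^2=O(N^{-a}\log N)$.*

(II) *If the problem is semialgebraic and $a=1$, then $\{z_n\}$ has finite length. This can fail for every $a<1$.*

*Proof* Each $b_j$ is a subgradient at $w_j$ of a convex function $\Phi_j\ge0$ with $\Phi_j(0)=0$. For $j=3$, this function is a Moreau envelope, up to a constant. Hence $\Phi_j(w_j)\le e^2$, and

$$0\le\Phi_j(w_j)-\Phi_j(w_j')-\langle b_j',w_j-w_j'\rangle\le\mathcal D(\sigma,\sigma'). \tag{4.1}$$

Together with (2.2), this gives

$$|\langle b_j',z-z'\rangle|\le K(e^2+e'^2+\mathcal D). \tag{4.2}$$

For three states, $\langle b_{j,0}-b_{j,1},w_{j,1}-w_{j,2}\rangle$ is a signed sum of three expressions of the form (4.1). Let $\Delta$ be the largest distance between their parameters. Then (2.2) and (4.2) yield

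$$|\langle g_0-g_1,z_1-z_2\rangle|\le K\sum_{i<k}\mathcal D(\sigma_i,\sigma_k)+K\Delta\sum_ie_i^2. \tag{4.3}$$

Put $\Sigma_N=\sum_{n\ge N}\|g_n\|^2$ and $R_N=\|z_N\|$. By (2.4), $\Sigma_N$ and $\sum_{n\ge N}e_n^2$ are at most $KR_N^2$. Let $\chi_n$ equal $0$ for $n\le N$, equal $1$ for $n\ge2N$, and be affine in between. Fix a small $\epsilon>0$. For large $N$, let $\bar h$ be the largest power of two not exceeding $\epsilon N^a$. The constants $K$ below do not depend on $\epsilon$.

For $h\le\bar h$ and $n\ge N$, the parameters of $\sigma_n$ and $\sigma_{n+h}$ differ by at most $KhN^{-a}\le K\epsilon$. Insert (4.2) into (2.3), absorb the small multiple of $\mathcal D$, and sum by parts. Since $\sum_{n\ge N}\|z_n-z_{n+h}\|^2\le h^2\Sigma_N$, we get

$$\sum_n\chi_n\mathcal D(\sigma_n,\sigma_{n+h})\le KhE_h,\qquad E_h:=h\Sigma_N/N+N^{-a}R_N^2. \tag{4.4}$$

Define $V(h)=\sum_n\chi_n\langle g_n,z_n-z_{n+h}\rangle$. Then $V(1)\ge\Sigma_{2N}$, and

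$$V(2h)-2V(h)=\sum_n\chi_n\langle g_n-g_{n+h},z_{n+h}-z_{n+2h}\rangle-\sum_n(\chi_n-\chi_{n-h})\langle g_n,z_n-z_{n+h}\rangle.$$

The second sum has absolute value at most $h^2\Sigma_N/N$. For $2h\le\bar h$, the first is $O(hE_h)$, by (4.3), (4.4) and $\chi_n\le\chi_{n+h}$. Also, (4.2) and (4.4) give $V(\bar h)\le K(R_N^2+\bar hE_{\bar h})$. Summing the differences of $V(h)/h$ over powers of two, we obtain

$$\Sigma_{2N}\le K\epsilon\,\Sigma_N+K_\epsilon R_N^2N^{-a}\log N.$$

Suppose that $R_N=O(N^{-\beta})$ with $\beta\ge0$. Choose $\epsilon$ so that $K\epsilon\le2^{-a-2\beta-1}$. Iteration gives

$$\Sigma_N=O(N^{-a-2\beta}\log N).$$

Taking $\beta=0$ proves (I).

For (II), place the origin at the limit of $\{z_n\}$. Lemma 2.3 allows $\beta>0$, and with $a=1$ we get

$$\sum_{N\le n<2N}\|g_n\|\le\sqrt{N\Sigma_N}=O\bigl(N^{-\beta}\sqrt{\log N}\bigr).$$

This is summable over $N=2^k$. Failure for $a<1$ is Theorem 3.2(III). □
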